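# Four lifetime laws for a periodic energy harvesting transmitter that falls just short of its QoS constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** An energy harvesting transmitter with a finite battery may be unable to meet a Quality of Service (QoS) constraint. We ask how long it can last when its energy falls short of perpetual operation by a small fraction $\varepsilon$. For periodic arrivals and a smooth power-rate function with positive slope and curvature, the optimal lifetime is either bounded or asymptotic to a constant times $\ln(1/\varepsilon)$, $\varepsilon^{-1/2}$ or $\varepsilon^{-1}$. All four laws occur, and we determine their constants. When the lifetime is unbounded, it also determines, on a logarithmic scale, how long the problem stays feasible under independent random packet sizes with finitely many values. Finally, we consider aperiodic arrivals on a Gaussian channel, where the battery is refilled and the buffer must be cleared at least once per unit time. If every window of length $n$ is feasible, a fraction $O(n^{-2})$ of extra energy and storage makes the whole problem feasible, and this order is optimal.

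## I. Introduction

A harvesting node is usually dimensioned so that it can serve its traffic indefinitely. Batteries age and channels degrade, however, so it matters what happens just below the design point.

Zafer and Modiano [1] used cumulative curves to minimize energy under QoS constraints. Harvesting was added in [2] with an unlimited battery, and in [3] with a finite battery and all data present from the start. Gregori and Payaró [4] combined data arrivals, a finite battery and QoS. They observed that the problem can then be infeasible, gave an algorithm that tests for this epoch by epoch, and simulated the percentage of feasible instances against the harvested energy. Further algorithms for deadlines under harvesting appear in [5]–[7].

Perpetual operation with a prescribed energy demand was studied in [8], [9]. In that setting a shortfall drains a reserve at constant speed, which suggests a lifetime equal to the reserve divided by the shortfall. Reference [10] treats a nonlinear power-rate function and random arrivals, in the limit of a large battery and buffer.

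We know of no study of how infeasibility sets in for the model of [4]. A convex power-rate function changes the picture. A transmitter that lacks energy can postpone data, but sending that data later costs a different amount of energy. Its debt can therefore shrink or compound as it passes between battery and buffer. The contributions of this paper are:

- Classifying the lifetime of every periodic instance near its feasibility threshold, with exact leading constants in the three unbounded cases (Theorem 1).
- Determining, in those cases, how many periods of random traffic remain feasible, for finitely many packet sizes and periodic energy. A causal policy attains the same logarithmic asymptotics (Theorem 2).
- Proving an order-optimal passage from local to global feasibility for aperiodic Gaussian instances with regular refills and clearings (Theorem 3).
- Identifying the minimum battery with the top eigenvalue of a Jacobi matrix, for a staggered Gaussian model at high rates (Proposition 1).

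Several of our tools are classical. Multipliers for such problems appear in [6], [7], and our accounting of losses follows turnpike theory [11]. The passage time $\pi/\sqrt\varepsilon$ is familiar from intermittency [12]. The role of long unfavorable runs is that of Lifshitz tails [13], and the gluing behind Theorem 3 is modeled on the IMS localization formula [14].

Section II states the problem and Section III introduces prices and debt. Section IV gives the theorems, Section V works out examples, and Section VI concludes.

## II. Problem formulation

We use the model of [4]. The battery has capacity $C$, and rate $r$ requires power $g(r)$. We assume $g\in C^2[0,\infty)$, $g(0)=0$, $g'>0$ and $g''>0$. The Gaussian channel has $g(r)=e^r-1$.

The accumulated data $D_A$, the minimum departure curve $D_{QoS}$ and the accumulated harvest $H$ are nondecreasing staircases, with $D_{QoS}(t^+)\le D_A(t^-)$. Energy packets are truncated to size $C$, since any excess is lost.

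Fix a grid of *instants* $t_i$ containing all events. *Slot* $i$ is $(t_{i-1},t_i)$ and has length $\ell_i$. We write $\Delta x_i=x_i-x_{i-1}$. A *shortfall* $\varepsilon\ge0$ multiplies $g$ by $1+\varepsilon$. Equivalently, it divides $C$ and all energy packets by $1+\varepsilon$.

**Definition 1 (Schedule).** A schedule is a sequence $(D_i,W_i)$ on consecutive instants such that
$$D_{QoS}(t_i^+)\le D_i\le D_A(t_i^-),\qquad H(t_i^+)-C\le W_i\le H(t_i^-),\tag{1}$$
$$r_i:=\Delta D_i/\ell_i\ge0,\qquad \Delta W_i\ge(1+\varepsilon)\ell_i\,g(r_i).\tag{2}$$

Here $D_i$ counts the data sent, and $W_i$ counts the energy spent or spilled. A feasible strategy with battery level $B(t)$ gives a schedule with $W_i=H(t_i^+)-B(t_i^+)$, by Jensen's inequality. Conversely, transmitting at the rates $r_i$ keeps $B(t_i^\pm)\ge H(t_i^\pm)-W_i\ge0$, by induction.

The first state is free. This is equivalent to starting with a full battery and no earlier backlog: lower the first $W_i$ to its bound, and raise every $D_i$ to at least the first upper bound.

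In a *periodic instance*, the grid and the events repeat every $m$ slots. Over one period, $D_A$ and $D_{QoS}$ grow by $d>0$ and $H$ grows by $h>0$. A schedule is periodic if $D_{i+m}=D_i+d$ and $W_{i+m}=W_i+h$.

**Definition 2 (Critical Instance).** A periodic instance is critical if it has a periodic schedule for $\varepsilon=0$ and none for $\varepsilon>0$.

This is only a normalization. Spending each energy packet evenly until the next one arrives gives a periodic $W^\circ$ that satisfies (1) and has all $\Delta W_i^\circ>0$. Hence small multiples of $g$ admit a periodic schedule. Large multiples do not, and by compactness there is a largest multiple that does.

**Definition 3 (Lifetime).** $L(\varepsilon)$ is the largest $n$ for which a schedule exists on the instants $0,\dots,nm$.

Our goal is to find $L(\varepsilon)$ as $\varepsilon\downarrow0$ for a fixed critical instance. Throughout, $K$ and $c$ denote positive constants that do not depend on $\varepsilon$ and may change from line to line.

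## III. Properties of nearly critical schedules

Fix a periodic schedule $(D^\star,W^\star)$ for $\varepsilon=0$, with rates $r_i^\star$, and put $\gamma_i=g'(r_i^\star)$. Slot $i$ is *active* if $r_i^\star>0$ and *idle* otherwise. We place the origin so that slot $0$ is active, which changes $L$ by at most one.

Any schedule is described by its deviations $u_i=D_i-D_i^\star$ and $v_i=W_i-W_i^\star$. Constraint (1) reads $u_i\in I_i$ and $v_i\in J_i$, where $I_i$ and $J_i$ are periodic compact intervals containing $0$.

**Lemma 1.** *There are periodic prices $\lambda_i,\mu_i\ge0$ such that*
$$\mu_i\le\lambda_i\gamma_i,\quad\text{with equality on active slots},\tag{3}$$
$$(\mu_i-\mu_{i+1})u\ge0\ \ (u\in I_i),\qquad(\lambda_{i+1}-\lambda_i)v\ge0\ \ (v\in J_i),\tag{4}$$
$$\Delta W_i^\star=\ell_ig(r_i^\star)\ \text{ if }\lambda_i>0,\qquad G:=\sum_{i=1}^m\lambda_i\ell_ig(r_i^\star)>0.\tag{5}$$

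*Proof.* Let $\mathcal P$ be the polytope of periodic $(D,W)$ satisfying (1) and $\Delta D_i\ge0$. By criticality, the convex functions $f_i=\ell_ig(r_i)-\Delta W_i$ are never all negative on $\mathcal P$. Separation gives a nonzero $\lambda\ge0$ with $\sum\lambda_if_i\ge0$ on $\mathcal P$.

At $(D^\star,W^\star)$ all $f_i\le0$, so this point is a minimizer and the first part of (5) holds. If $G$ were zero, the sum would be negative at $(D^\star,W^\circ)$.

Let $\nu_i\ge0$ be the Karush–Kuhn–Tucker multipliers of $\Delta D_i\ge0$ at the minimizer, and put $\mu_i=\lambda_i\gamma_i-\nu_i$. The optimality conditions are (3) and (4). Both remain true when $\mu_i$ is replaced by $\max(\mu_i,0)$. ∎

**Definition 4 (Debt).** The debts just before and just after instant $i$ are
$$V_i^-=\lambda_iv_i-\mu_iu_i,\qquad V_i^+=\lambda_{i+1}v_i-\mu_{i+1}u_i.$$

By (4), $V_i^+\ge V_i^-$. Define the convexity loss and the waste in slot $i$ by
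$$\beta_i=g(r_i)-g(r_i^\star)-\gamma_i(r_i-r_i^\star),\qquad w_i=\Delta W_i-(1+\varepsilon)\ell_ig(r_i).$$
For any sequence with nonnegative rates, (5) gives the identity
$$V_i^--V_{i-1}^+=\varepsilon\lambda_i\ell_ig(r_i)+\lambda_i\ell_i\beta_i+\lambda_iw_i+(\lambda_i\gamma_i-\mu_i)\Delta u_i.\tag{6}$$

For a schedule, all four terms are nonnegative. If $\varepsilon>0$, their sum is positive on every active slot with $\lambda_i>0$, so the debt increases strictly in each period. In particular, a periodic schedule with prices satisfying (3)–(5) certifies that an instance is critical.

**Lemma 2.** *If some $\lambda_j=0$, then $L(\varepsilon)\le1$ for all $\varepsilon>0$.*

*Proof.* Take $1\le j\le m$. By (3), $\mu_j=0$. A schedule over two periods would have $V_j^-=V_{j+m}^-=0$, contradicting the strict increase. ∎

For the rest of this section, all $\lambda_i>0$. Put $I=\bigcap I_i$ and $J=\bigcap J_i$. By (4) and periodicity, $\mu$ is constant if $|I|>0$, and $\lambda$ is constant if $|J|>0$. The *reserve* is
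$$S=\mu_0|I|+\lambda_0|J|.$$

For a schedule, let $X_k=V_{km}^-$. Let $R_k\ge0$ be $X_{k+1}-X_k$ minus the sum of the terms $\varepsilon\lambda_i\ell_ig(r_i)$ over that period. By (1), rates, debts and $R_k$ are bounded.

**Lemma 3.** *For small $\varepsilon$, every schedule satisfies*
$$X_{k+1}-X_k\ge(1-K\sqrt\varepsilon)(G\varepsilon+R_k),\tag{7}$$
$$\operatorname{dist}(u_i,I)+\operatorname{dist}(v_i,J)\le K(\sqrt{R_k}+\varepsilon),\qquad km\le i\le(k+1)m.\tag{8}$$

*Proof.* Since $\beta_i\ge c(\Delta u_i)^2$, we have $|\Delta u_i|\le K\sqrt{R_k}$. Also $w_i\le KR_k$, so $|\Delta v_i|\le K(\sqrt{R_k}+\varepsilon)$. Each of the bounds $\min I$, $\max I$, $\min J$ and $\max J$ is imposed at some instant of the period, which gives (8).

For (7), use $\sum\lambda_i\ell_ig(r_i)\ge G-K\sqrt{R_k}$ and $2\varepsilon\sqrt{R_k}\le\sqrt\varepsilon(\varepsilon+R_k)$. ∎

### A. Passage of the debt when there is no reserve

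Let $S=0$, so that $I=J=\{0\}$. Let $\hat I_i$ and $\hat J_i$ be the cones generated by $I_i$ and $J_i$. They agree with these intervals near $0$.

A *junction* is a maximal run of instants $a,\dots,b$ joined by idle slots, possibly a single instant. A *profile* on a junction consists of values $u_i\in\hat I_i$, $v_i\in\hat J_i$ with $\Delta u_i\ge0$ and $\Delta v_i\ge\gamma_i\Delta u_i$ on its idle slots. Every schedule restricts to a profile, by convexity of $g$.

By (3) and (4), the debt of a profile is nondecreasing from $V^{in}=V_a^-$ to $V^{out}=V_b^+$. For junction $j$, two linear programs over profiles define
$$\rho_j^+=\min\{V^{out}:V^{in}\ge1\}\in[1,\infty],\qquad \rho_j^-=-\min\{V^{out}:V^{in}\ge-1\}\in[0,1].$$
Let $\rho^\pm$ be the product of the $\rho_j^\pm$ over one period. To first order, $\rho^+$ is the least factor by which a debt grows in a period, and $\rho^-$ is the largest fraction of a credit that can be kept.

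Let $Z^\pm$ be the set of periodic $(u,v)$ that restrict to a profile on every junction, have $\Delta v_i=\gamma_i\Delta u_i$ on all slots, and have all debts equal to $\pm1$. Put
$$\kappa^\pm=\min_{Z^\pm}\sum_{i=1}^m\frac{\lambda_i\,g''(r_i^\star)}{2\ell_i}(\Delta u_i)^2,\tag{9}$$
with $\kappa^\pm=\infty$ if $Z^\pm$ is empty.

**Lemma 4.** *$Z^\pm$ is nonempty if and only if $\rho^\pm=1$. In that case the minimum in (9) is attained and positive.*

*Proof.* We have $\rho^\pm=1$ exactly when every junction has a profile of constant debt $\pm1$. Concatenate such profiles. On each slot,
$$0=\lambda_i(\Delta v_i-\gamma_i\Delta u_i)+(\lambda_i\gamma_i-\mu_i)\Delta u_i.$$
On idle slots both terms are nonnegative, and on active slots the second vanishes. So both vanish, and we obtain an element of $Z^\pm$. The converse follows by restriction.

Since $S=0$, each of $u\le0$, $u\ge0$, $v\le0$ and $v\ge0$ is imposed somewhere in the period. Hence $\|(u,v)\|\le K\max|\Delta u_i|$ on the closed set $Z^\pm$, which excludes $0$. This proves the last claim. ∎

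## IV. Lifetime laws

**Theorem 1.** *Consider a critical periodic instance with any prices from Lemma 1. If some $\lambda_i=0$, the lifetime is bounded. Otherwise, as $\varepsilon\downarrow0$:*

*(a) If $S=0$, $\rho^+=\infty$ and $\rho^-=0$, then $L(\varepsilon)=O(1)$.*

*(b) If $S=0$, $\rho^-<1<\rho^+$ and (a) does not apply, then*
$$L(\varepsilon)\sim\Big(\frac1{\ln\rho^+}+\frac1{\ln(1/\rho^-)}\Big)\ln\frac1\varepsilon.$$

*(c) If $S=0$ and at least one of $\rho^\pm$ equals $1$, then*
$$L(\varepsilon)\sim\frac\pi2\Big(\frac1{\sqrt{\kappa^+}}+\frac1{\sqrt{\kappa^-}}\Big)\frac1{\sqrt{G\varepsilon}}.$$

*(d) If $S>0$, then $L(\varepsilon)\sim S/(G\varepsilon)$.*

*Here $1/\infty=0$.*

*Proof.* See Appendix A. ∎

Only (d) is the rule "reserve divided by shortfall". It always applies when $C>h$, because (1) then gives $|J|\ge C-h$. The other laws therefore belong to batteries that hold at most one period's harvest.

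The constant in (c) can often be read from the departure curve. Call $i$ a *data contact* if $0$ is an endpoint of $I_i$, and an *energy contact* if $0$ is an endpoint of $J_i$. An *epoch* is a stretch between consecutive contacts. It is *mixed* if its two ends are contacts of different kinds.

**Corollary 1.** *Suppose that all slots are active and no instant is a contact of both kinds. Then (c) or (d) holds. Suppose also that $S=0$ and that, at each contact, either the rate changes or the two bounds of that domain coincide. Then*
$$L(\varepsilon)\sim\frac{\pi}{\sqrt{\kappa G\varepsilon}},\qquad \kappa=\sum_{\text{mixed epochs}}\frac{g''(r)}{2\tau\lambda\,g'(r)^2},\tag{10}$$
*where the sum runs over one period and $\tau,r,\lambda$ are the length, rate and energy price of the epoch.*

*Proof.* At every instant one of the two cones is $\mathbb R$, so by (4) the corresponding price does not jump. Since $\mu_i=\lambda_i\gamma_i$ and $G>0$, all prices are positive. If $S=0$, the free coordinate carries any debt unchanged through the instant, so $\rho^\pm=1$.

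Under the extra hypothesis, constant debt $\pm1$ forces $u=0$ at data contacts. At energy contacts it forces $v=0$, and hence $u=\mp1/\mu$. Within an epoch, the prices and the rate are constant and $u$ is free, so linear interpolation minimizes (9). Only mixed epochs contribute, each by $\lambda g''(r)/(2\tau\mu^2)$. ∎

We next turn to the percentage of feasible instances. Take a critical instance whose QoS constraint consists of deadlines in the order of arrival, and call its packet sizes *nominal*. Keep the event times and the energy packets. Draw the vector of data packet sizes independently in each period, from one distribution with finite support. Assume that no size exceeds its nominal value, and that the whole vector is nominal with probability $p\in(0,1)$.

Let $N(\varepsilon)$ be the largest $N$ such that, with probability at least $1/2$, the packets of the first $N$ periods can all be delivered on time from a full battery.

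**Theorem 2.** *In cases (b)–(d), $\ln N(\varepsilon)\sim L(\varepsilon)\ln(1/p)$. This is attained by a policy that learns each packet size only on arrival.*

The feasible horizon is thus $\varepsilon^{-\Theta(1)}$ in case (b), $\exp\Theta(\varepsilon^{-1/2})$ in case (c), and $\exp\Theta(\varepsilon^{-1})$ in case (d).

*Proof.* See Appendix B. ∎

The square-root law also has a form that is neither periodic nor asymptotic.

**Theorem 3.** *Let $g(r)=e^r-1$ and consider any instance on $[0,T]$ with the following two properties.*

- *$[0,T]$ splits into data cells of length at most $1$, at whose ends $D_{QoS}(t^+)=D_A(t^-)$.*
- *$[0,T]$ splits into energy cells of length at most $1$, each beginning with an energy packet of size $C$.*

*Let $n\ge1$ be an integer. If every subinterval of length at most $2n+2$ has a schedule, then $[0,T]$ has a schedule once $C$ and all energy packets are multiplied by*
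$$1+\frac{144}{n^2}\Big(1+\frac1C\Big).$$
*The statement is false if $144$ is replaced by a constant smaller than $\pi^2/8$.*

*Proof.* See Appendix C. ∎

## V. Results

All four laws appear in one small Gaussian family. The period is $4$. A data packet arrives at time $0$ and is due at time $4$. Energy $E$ arrives at time $0$, and energy $3$ arrives at time $1$.

The table lists the powers $P_1,P_2$ in the slots $(0,1)$ and $(1,4)$. The packet size is $\ln(1+P_1)+3\ln(1+P_2)$. With $\mu_i=\lambda_i(1+P_i)$, the listed prices satisfy (3)–(5), so each instance is critical.

| Parameters | $(P_1,P_2)$ | $(\lambda_1,\lambda_2)$ | Invariants | $L(\varepsilon)$ |
|---|---|---|---|---|
| $C=4,\ E=0$ | $(\frac34,\frac34)$ | $(1,1)$ | $S=1,\ G=3$ | $\sim\frac1{3\varepsilon}$ |
| $C=3,\ 0\le E<1$ | $(\frac{3+E}4,\frac{3+E}4)$ | $(1,1)$ | $\kappa=\frac8{3(7+E)},\ G=3+E$ | $\sim\pi\sqrt{\frac{3(7+E)}{8(3+E)\varepsilon}}$ |
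| $C=3,\ 1<E<3$ | $(E,1)$ | $(2,1+E)$ | $\rho^-=\frac2{1+E},\ \rho^+=\infty$ | $\sim\frac{\ln(1/\varepsilon)}{\ln((1+E)/2)}$ |
| $C=3,\ E=3$ | $(3,1)$ | $(2,4)$ | $\rho^-=0,\ \rho^+=\infty$ | $0$ |

In the second row, the battery is reset to full in every period, and each packet must leave before the next one arrives. Neither store can hold a reserve from one of its cycles to the next. The lifetime still diverges, because the two resets occur at different times and the debt can be handed back and forth.

When the two resets are evenly staggered, unequal packets can be treated exactly. The proof below is the chain-sequence argument for tridiagonal forms of Wall and Wetzel [15].

**Proposition 1.** *Let $g(r)=e^r-1$. For $k=1,\dots,N$, a packet of $2\ln b_k$ nats arrives at time $2k-2$ and is due at time $2k$. The battery starts full and is refilled at the odd times only. Assume $\min b_k^2\ge2\max b_k$. Then the smallest feasible capacity is the largest eigenvalue $\Lambda$ of the symmetric tridiagonal matrix $M$ of order $N+1$ with diagonal $(-1,-2,\dots,-2,-1)$ and off-diagonal $(b_1,\dots,b_N)$.*

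*Proof.* Let $y_k-1$ and $x_k-1$ be the powers in the two unit slots of packet $k$. Feasibility means that $x_k,y_k\ge1$, $x_ky_k=b_k^2$, and
$$y_1\le C+1,\qquad x_k+y_{k+1}\le C+2,\qquad x_N\le C+1.\tag{11}$$
If these hold, then $2b_k\psi_{k-1}\psi_k\le y_k\psi_{k-1}^2+x_k\psi_k^2$ for every vector $\psi$. Summing gives $\psi^TM\psi\le C\|\psi\|^2$, so $C\ge\Lambda$.

Conversely, let $\psi$ be the positive Perron eigenvector of $M$. Set $y_k=b_k\psi_k/\psi_{k-1}$ and $x_k=b_k\psi_{k-1}/\psi_k$. The eigenvalue equation is (11) with equality and $C=\Lambda$. Each $x_k$ and $y_k$ is at most $\Lambda+2$, and $\Lambda+2\le2\max b_k$ by the row sums. Since $x_ky_k=b_k^2\ge2\max b_j$, each is also at least $1$. ∎

## VI. Conclusion

For periodic arrivals and a smooth power-rate function with positive slope and curvature, infeasibility sets in according to exactly four laws. One critical schedule and its prices determine which law applies, together with its leading constant. The two intermediate laws describe a transmitter that has no reserve and survives by moving its debt between battery and buffer. We have not classified instances with incommensurate data and energy periods, and Theorem 2 does not cover random energy arrivals.

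## Appendix A

### Proof of Theorem 1

By Lemma 2, we may assume that all $\lambda_i>0$. Let $\eta>0$ be small.

**Part 1 (Case (d)).** The set $\mathcal V=\{\lambda_0v-\mu_0u:u\in I,\ v\in J\}$ is an interval of length $S$. By (7) and (8),
$$\operatorname{dist}(X_k,\mathcal V)^2\le K(X_{k+1}-X_k).\tag{12}$$
The sequence $X_k$ is increasing and bounded, so at most $K/\eta^2$ periods begin at distance $\eta$ or more from $\mathcal V$. By (7), there are at most $1+(S+2\eta)/((1-K\sqrt\varepsilon)G\varepsilon)$ other periods. This proves the upper bound.

For the lower bound, start at $u=\max I$ and $v=\min J$. First hold $u$ fixed and let $\Delta v_i=\varepsilon\ell_ig(r_i^\star)$, for as long as $v$ stays in $J$. This lasts $\lambda_0|J|/(G\varepsilon)-O(1)$ periods.

Then hold $v$ fixed and use the rates $g^{-1}(g(r_i^\star)/(1+\varepsilon))$, for as long as $u$ stays in $I$. If $|I|>0$, then $\mu_0=\lambda_i\gamma_i$ on active slots, so $\mu_0u$ falls by $G\varepsilon+O(\varepsilon^2)$ per period. The two phases together last $(1-o(1))S/(G\varepsilon)$ periods.

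**Part 2 (Upper bound in (a) and (b)).** By homogeneity, junction $j$ satisfies $V^{out}\ge F_j(V^{in})$, where $F_j(x)=\rho_j^+x$ for $x>0$ and $F_j(x)=\rho_j^-x$ for $x\le0$. An infinite value means that the junction cannot be passed. These maps are nondecreasing. The last slot of each period is active, and by (6) it adds at least $c\varepsilon$ to the debt. Hence
$$X_{k+1}\ge F(X_k)+c\varepsilon,$$
where $F$ is defined in the same way from $\rho^\pm$.

Induction gives $X_k\ge-K(\rho^-)^k+c\varepsilon$ for $k\ge1$. So $X_k\ge c\varepsilon/2$ after at most $\ln(1/\varepsilon)/\ln(1/\rho^-)+O(1)$ periods. From then on, $X_k$ grows by a factor of at least $\rho^+$ per period. As it is bounded, at most $\ln(1/\varepsilon)/\ln\rho^++O(1)$ periods remain.

**Part 3 (Lower bound in (b)).** Take a sign for which $0<\rho^\pm<\infty$. By homogeneity, junction $j$ has a profile with $V^{in}=\pm1$ and $V^{out}=\pm\rho_j^\pm$. Multiply its $u$-component by $1-\eta$. This changes its debts by $O(\eta)$, and we denote the new values by $V_j^{in}$ and $V_j^{out}$.

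For fixed $z\ge0$ and all small $s$ and $\varepsilon$,
$$(1+\varepsilon)\,\ell\, g\big((1-\eta)sz/\ell\big)\le g'(0)\,sz.$$
Hence every small multiple of the modified profile satisfies (1) and (2) on its junction.

Use the multiple $s_j$ on junction $j$, where
$$s_{j+1}V_{j+1}^{in}=s_j(V_j^{out}+\eta).$$
On the active slot between junctions $j$ and $j+1$, the left side of (6) is $\eta s_j$. The terms on the right other than $\lambda_iw_i$ are $O(\varepsilon+s_j^2)$. So $w_i\ge0$ while $K_\eta\varepsilon\le s_j\le\delta$, for a large constant $K_\eta$ and any sufficiently small fixed $\delta$.

The scale changes by a factor $\rho^\pm+O(\eta)$ per period. It therefore crosses this range in $(1+O(\eta))\ln(1/\varepsilon)/|\ln\rho^\pm|-O(1)$ periods, downward for the negative sign and upward for the positive sign.

If both signs are available, end the negative piece at the start of an active slot and begin the positive piece at its end, both at scales of order $K_\eta\varepsilon$. The left side of (6) is then at least $cK_\eta\varepsilon$, so $w_i\ge0$ for large $K_\eta$. Letting $\eta\downarrow0$ completes (b).

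**Part 4 (Upper bound in (c)).** Fix $B>0$. Now $\mathcal V=\{0\}$, so (12) gives $X_{k+1}-X_k\ge cX_k^2$. Summing over dyadic ranges, the number of periods with $|X_k|>B\sqrt\varepsilon$ is at most
$$\frac{K}{B\sqrt\varepsilon}+O(\ln(1/\varepsilon)),$$
with $K$ independent of $B$.

Restrict the schedule to the consecutive periods with $|X_k|\le B\sqrt\varepsilon$ at both ends. There $R_k=O(\sqrt\varepsilon)$, so (8) gives $(u,v)=O(\varepsilon^{1/4})$.

Replace $(u_i,v_i)$ by the average of $(u_{i+jm},v_{i+jm})$ over $0\le j<\lceil\varepsilon^{-1/3}\rceil$. By convexity and periodicity, the result is a schedule. It is shorter by $o(\varepsilon^{-1/2})$ periods and still has $|X_k|\le B\sqrt\varepsilon$. By telescoping, its deviations at instants one period apart differ by $O(\varepsilon^{7/12})=o(\sqrt\varepsilon)$.

Fix finite numbers $0<\tilde\kappa^\pm\le\kappa^\pm$. We claim that, for small $\varepsilon$, every period of the averaged schedule satisfies
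$$X_{k+1}-X_k\ge(G-\eta)\varepsilon+\tilde\kappa^\pm X_k^2,\tag{13}$$
where the sign is that of $X_k$.

Suppose not. Take violating periods along a sequence $\varepsilon\to0$, with a fixed sign and $X_k/\sqrt\varepsilon\to y$. By (7),
$$\limsup R_k/\varepsilon\le\tilde\kappa^\pm y^2-\eta.\tag{14}$$
In particular $y\ne0$. By (8), a subsequence of $(u,v)/\sqrt\varepsilon$ converges on the period. The limit has the following properties:

- It takes equal values at the two ends, so it extends periodically.
- It restricts to a profile on each junction, since profiles form closed cones.
- All its debts equal $y$, since the debt varies by $O(\varepsilon)$ over the period.
- It has $\Delta v_i=\gamma_i\Delta u_i$, since $w_i$ and $\beta_i$ are $O(\varepsilon)$.

So the limit divided by $|y|$ lies in $Z^\pm$. Expanding $\beta_i$ to second order gives $\liminf R_k/\varepsilon\ge\kappa^\pm y^2$, which contradicts (14). This proves (13).

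Put $f(y)=G-\eta+\tilde\kappa^\pm y^2$, with the sign of $y$. By (13), an interval $Y$ contains at most $1+|Y|/(\sqrt\varepsilon\min_Yf)$ of the values $X_k/\sqrt\varepsilon$. Partitioning $[-B,B]$ finely gives
$$\limsup_{\varepsilon\downarrow0}\sqrt\varepsilon\,L(\varepsilon)\le\frac KB+\int_{-B}^B\frac{dy}{f(y)}.$$
Now let $B\to\infty$, $\eta\downarrow0$ and $\tilde\kappa^\pm\to\kappa^\pm$, and use $\int_0^\infty dy/(G+\kappa y^2)=\pi/(2\sqrt{G\kappa})$.

**Part 5 (Lower bound in (c)).** For a sign with $\rho^\pm=1$, let $(\hat u,\hat v)$ attain (9). Call a slot *live* if it is active or $\Delta\hat u_i>0$. By the proof of Lemma 4, live slots have $\mu_i=\lambda_i\gamma_i$. The other slots have $\Delta\hat u_i=\Delta\hat v_i=0$.

Set $(u_i,v_i)=|x_i|(\hat u_i,\hat v_i)$, where $x_i$ has the chosen sign, so that the debt is $x_i$. On slots that are not live, keep $x_i$ constant. On live slots, let
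$$\Delta x_i=\big(\lambda_i\ell_ig(r_i^\star)+\eta\big)\varepsilon+\frac{\lambda_ig''(r_i^\star)}{2\ell_i}(\Delta\hat u_i)^2x_{i-1}^2.$$
Run this recursion across the range $\eta\sqrt\varepsilon\le|x_i|\le B\sqrt\varepsilon$.

For small $\varepsilon$, (1) holds. Also $\Delta u_i=|x_{i-1}|\Delta\hat u_i+O(\varepsilon)$, so live slots have positive rates, and (6) gives $\lambda_iw_i=\eta\varepsilon+o(\varepsilon)>0$ on them. The other slots have $r_i=w_i=0$. We have therefore built a schedule.

In each period, $y=x/\sqrt\varepsilon$ rises by at most $\sqrt\varepsilon\,(G+m\eta+\kappa^\pm y^2+o(1))$. The number of periods is thus at least
$$\frac{1-o(1)}{\sqrt\varepsilon}\int_\eta^B\frac{dy}{G+m\eta+\kappa^\pm y^2}.$$
If both signs are available, join the negative piece to the positive piece across an active slot. There the left side of (6) is at least $2\eta\sqrt\varepsilon$, and the terms other than $\lambda_iw_i$ are $O(\varepsilon)$, so $w_i\ge0$. Let $\eta\downarrow0$ and $B\to\infty$. ∎

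The constructions have one more property that we will need.

**Lemma 5.** *In cases (b)–(d), for all $\delta,\eta>0$ there is $c>0$ with the following property. For small $\varepsilon$, some schedule covers $n\ge(1-\eta)L(\varepsilon)$ periods, and its $u$ and $v$ each vary by at most $\delta$ over any $cL(\varepsilon)+1$ periods.*

*Proof.* In Parts 3 and 5, the deviations can be kept below $\delta/2$ throughout. In Part 1, they change by $O(\varepsilon)$ per slot, and $L=O(1/\varepsilon)$. ∎

## Appendix B

### Proof of Theorem 2

Write $L=L(\varepsilon)$. Let $n_0$ be an integer such that every packet is due less than $n_0$ periods after it arrives.

**Part 1 (Upper bound).** Suppose that $L+n_0+1$ consecutive periods are nominal. In the last $L+1$ of them, the bounds (1) are those of the periodic instance, up to an additive constant. So the problem is infeasible. The probability that $N$ periods are feasible is therefore at most
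$$(1-p^{L+n_0+1})^{\lfloor N/(L+n_0+1)\rfloor}.$$
This gives $\ln N(\varepsilon)\le(1+o(1))L\ln(1/p)$.

**Part 2 (A causal policy).** Call a packet *short* if it is smaller than nominal, and call a period short if it contains such a packet. Let $\xi<1$ bound the ratio of a short size to its nominal size. Let $\sigma$ be the smallest nominal size.

Refine the grid, which does not affect feasibility, so that $\ell_ir_i^\star\le\sigma/4$ for all $i$. Choose $\delta>0$ so that $(m+2)\delta<\sigma/2$ and, on every active slot and for small $\varepsilon$,
$$\delta<\ell_ir_i^\star,\qquad \xi(1+\varepsilon)\ell_i\,g(r_i^\star+\delta/\ell_i)\le\ell_ig(r_i^\star)-\delta.\tag{15}$$
Take the schedule of Lemma 5, with deviations $z_0,\dots,z_{nm}$, and put $q=\lfloor cL\rfloor$.

The policy pads every packet evenly to its nominal size. Padding, and any initial backlog of the schedule, is accounted for but not transmitted. The policy keeps a pointer $j$, initially $0$ and always congruent to the current instant modulo $m$, and holds the padded system at deviation $z_j$. Normally the pointer advances by one in each slot.

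The first short packet of each short period triggers one *rewind*. It takes place in the first active slot that starts with all earlier padded packets sent. In this slot the pointer advances by one and then moves back by $q$ whole periods, or by as many whole periods as are available.

We check that a rewind is legitimate.

- Both ends of the slot satisfy (1), since the pointer keeps its phase.
- Every slot has $|\Delta u|,|\Delta v|\le\delta$. By (15), the rate in the rewind slot is positive. The normal step would also have sent part of the short packet, so that packet has arrived and its size is known.
- By the end of the slot, at most $\sigma/2+(m+2)\delta<\sigma$ of the padded packet has been sent. So the slot serves this packet only.
- At most a fraction $\xi$ of the slot's data is real. Since $g(\xi r)\le\xi g(r)$, (15) shows that $\Delta W_i$ covers the energy used.

**Part 3 (Failure probability).** The policy can fail only if the pointer reaches $nm$. After the last earlier instant at which the pointer was below $m$, every rewind has full length $q$. If $\tau$ periods and $k$ rewinds have elapsed since that instant, then $\tau-qk\ge n-1$.

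Discard the incomplete periods at the two ends of this stretch, and then the last $n_0$ periods. Every remaining short period has caused its own rewind. Hence some block of consecutive periods satisfies
$$\#\{\text{periods}\}-q\,\#\{\text{short periods}\}\ge n-n_0-3.\tag{16}$$

Let $\theta=(1-\eta)\ln(1/p)$. Since $q\to\infty$,
$$e^\theta\big(p+(1-p)e^{-\theta q}\big)=p^\eta+o(1)\le1.$$
For a fixed first period, the exponential of $\theta$ times the left side of (16) is therefore a supermartingale. Run the policy for $N+n_0$ periods, with simulated packets after period $N$. By the maximal inequality and a union bound, it fails with probability at most
$$(N+n_0)\,e^{-\theta(n-n_0-3)}.$$
So $\ln N(\varepsilon)\ge(1-\eta)^2L\ln(1/p)-O(1)$, and $\eta$ is arbitrary. ∎

## Appendix C

### Proof of Theorem 3

**Part 1 (Gluing local schedules).** For each integer $j$, let $r^j(t)$ be a feasible rate on the window $[j-n,j+n+2]\cap[0,T]$. Let $k(t)$ and $k'(t)$ be the integer parts of the left ends of the data cell and the energy cell containing $t$. Then $|k-k'|\le1$. Define
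$$\alpha_j=(n-|j-k|)^+,\qquad\alpha_j'=(n+1-|j-k'|)^+,$$
$$\phi_j=\alpha_j^2/A_n,\qquad\psi_j=\alpha_j'^2/A_{n+1},\qquad A_n=n(2n^2+1)/3.$$
Both $\phi$ and $\psi$ are probability vectors. The first is constant on data cells and the second is constant on energy cells. Whenever a weight is positive, window $j$ contains the corresponding cell.

Transmit at rate $r=\sum_j\phi_jr^j$. On each data cell this is a fixed convex combination of feasible curves with the same forced endpoints, so all data constraints hold.

Each energy cell starts with a full battery, and the affordable power profiles on it form a convex, downward closed set. This set contains $P=\sum_j\psi_jg(r^j)$. It also contains the constant power $C$.

Put $1+\chi=\sum_j\phi_j^2/\psi_j$. Summing over $j$ with $\phi_j>0$ and applying Jensen's inequality twice,
$$r=\sum_j\phi_j\ln\frac{\psi_je^{r^j}}{\phi_j}+\sum_j\phi_j\ln\frac{\phi_j}{\psi_j}\le\ln(1+P)+\ln(1+\chi).$$
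Hence $g(r)\le(1+\chi)P+\chi$.

The number $\chi$ is the variance of $\phi/\psi$ under $\psi$. It is therefore at most the mean square deviation of $\phi/\psi$ from $A_{n+1}/A_n$. Since $0\le\alpha_j'-\alpha_j\le2$ and $\sum_j(\alpha_j'-\alpha_j)=2n+1$,
$$\chi\le\frac{4A_{n+1}}{A_n^2}\sum_j(\alpha_j'-\alpha_j)^2\le\frac{24}{n^2}\cdot\frac{2n^2+3n+1}{2n^2+1}\cdot\frac{2n^2+4n+3}{2n^2+1}\le\frac{144}{n^2}.$$
With $x=144/n^2$, the profile $g(r)/(1+x+x/C)$ is at most a fixed convex combination of $P$ and $C$. It is therefore affordable, which proves the first claim.

**Part 2 (Sharpness).** Let a packet of $\ln(1+C)$ nats arrive at each integer time and be due one unit later. Let the battery start full and be refilled at the half-integers. Constant power $C$ and $\lambda\equiv1$ certify criticality. Here $S=0$, $G=C$ and $\kappa=2/(1+C)$, so (10) gives
$$L(\varepsilon)\sim\pi\sqrt{\frac{1+1/C}{2\varepsilon}}.$$

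Fix $0<a<\pi^2/8$ and divide all energies by $1+\varepsilon$, where $\varepsilon=a(1+1/C)/n^2$. For large $n$ we have $L(\varepsilon)\ge2n+3$, so every window of length $2n+2$ is feasible. Multiplying the energies by any factor below $1+\varepsilon$ leaves a positive shortfall, and a long enough horizon is then infeasible. The reduced capacity tends to $C$ as $n\to\infty$, so no constant smaller than $a$ can replace $144$. ∎

## References

[1] M. Zafer and E. Modiano, "A calculus approach to energy-efficient data transmission with quality-of-service constraints," *IEEE/ACM Trans. Netw.*, 2009.

[2] J. Yang and S. Ulukus, "Optimal packet scheduling in an energy harvesting communication system," *IEEE Trans. Commun.*, 2012.

[3] K. Tutuncuoglu and A. Yener, "Optimum transmission policies for battery limited energy harvesting nodes," arXiv:1010.6280.

[4] M. Gregori and M. Payaró, "Energy-efficient transmission for wireless energy harvesting nodes," arXiv:1212.1115.

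[5] X. Chen, W. Ni, X. Wang and Y. Sun, "Optimal quality-of-service scheduling for energy-harvesting powered wireless communications," *IEEE Trans. Wireless Commun.*, 2016.

[6] N. Bansal, H.-L. Chan and K. Pruhs, "Speed scaling with a solar cell," *Theoret. Comput. Sci.*, 2009.

[7] N. Barcelo, P. Kling, M. Nugent and K. Pruhs, "Optimal speed scaling with a solar cell," arXiv:1609.02668.

[8] A. Kansal, J. Hsu, S. Zahedi and M. B. Srivastava, "Power management in energy harvesting sensor networks," *ACM Trans. Embedded Comput. Syst.*, 2007.

[9] C. Moser, D. Brunelli, L. Thiele and L. Benini, "Lazy scheduling for energy harvesting sensor nodes," *Proc. DIPES*, 2006.

[10] R. Srivastava and C. E. Koksal, "Basic performance limits and tradeoffs in energy harvesting sensor nodes with finite data and energy storage," arXiv:1009.0569.

[11] L. W. McKenzie, "Turnpike theory," *Econometrica*, 1976.

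[12] Y. Pomeau and P. Manneville, "Intermittent transition to turbulence in dissipative dynamical systems," *Commun. Math. Phys.*, 1980.

[13] I. M. Lifshitz, "The energy spectrum of disordered systems," *Adv. Phys.*, 1964.

[14] H. L. Cycon, R. G. Froese, W. Kirsch and B. Simon, *Schrödinger Operators*, Springer, 1987, ch. 3.

[15] H. S. Wall and M. Wetzel, "Quadratic forms and convergence regions for continued fractions," *Duke Math. J.*, 1944.
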